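\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Barycenters in Gromov hyperbolic Hilbert geometries:\\
contraction with an exponential error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ohta proved that barycenters in geodesic $\delta$-hyperbolic spaces contract the
$L^1$-Wasserstein distance up to an error that grows with the diameter of the supports,
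and asked whether this dependence can be reduced.
We answer the question for Hilbert geometries, his main non-Riemannian example.
In a $\delta$-hyperbolic Hilbert geometry the error is at most $C(1+\delta)e^{2\delta}$,
whatever the diameter and the dimension.
The exponential rate is optimal: for every large $\delta$, we construct a planar
$\delta$-hyperbolic Hilbert geometry in which a measure with three atoms
has two barycenters at distance at least $ce^{2\delta}$.
In a Hilbert geometry that is not Gromov hyperbolic, the error grows linearly with the diameter.
\end{abstract}

\section{Introduction}

A \emph{barycenter} of a probability measure $\mu$ on a metric space is a minimizer of
$x \mapsto \int d^2(x,z)\,\mu(dz)$.
In complete CAT(0)-spaces, barycenters $x,y$ of $\mu,\nu$ satisfy
$d(x,y) \le W_1(\mu,\nu)$, where $W_1$ is the $L^1$-Wasserstein distance (Sturm \cite{St}).
With a view to optimization in non-Riemannian spaces,
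Ohta \cite[Theorem~4.5]{Oh} extended this to geodesic $\delta$-hyperbolic spaces in the form
\begin{equation}\label{eq:Ohta}
d(x,y) \le W_1(\mu,\nu) +O(D^{3/4}\delta^{1/4}),
\end{equation}
where $D \ge \delta$ bounds the diameter of $\{x,y\} \cup \supp\mu \cup \supp\nu$.
Since hyperbolicity is a large-scale condition, one would like an error that does not grow with the scale.
Reducing the dependence on $D$ is posed as a problem in \cite[Remark~6.3(b)]{Oh}.

In general the dependence cannot be removed (Example~\ref{ex:strip}).
We study the problem for the spaces by which \cite{Oh} illustrates its non-Riemannian scope,
the \emph{Hilbert geometries} of bounded convex domains $\Omega \subset \R^N$, $N \ge 2$.
The metric is normalized so that ellipsoids have curvature $-1$,
and $\delta$ is the constant in the Gromov product inequality, as in \cite{Oh}.
We prove the following, with absolute constants $C,c>0$.

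First, in every $\delta$-hyperbolic Hilbert geometry,
barycenters of measures with finite first moment satisfy
\begin{equation}\label{eq:up}
d(x,y) \le W_1(\mu,\nu) +C(1+\delta)e^{2\delta}.
\end{equation}
See Theorem~\ref{th:upper}, which also covers approximate barycenters.

Additive errors in $\delta$-hyperbolic geometry are usually of order $\delta$,
so the exponential in \eqref{eq:up} may look like a defect of the proof.
Our second result shows that it is necessary, with the same exponent.
For every large $\delta$, there are a planar $\delta$-hyperbolic Hilbert geometry
and a measure with three atoms having two barycenters $x,y$ with
\begin{equation}\label{eq:low}
d(x,y) \ge ce^{2\delta}
\end{equation}
(Theorem~\ref{th:lower}).
Hence the best diameter-free error for $\delta$-hyperbolic Hilbert geometries is
$\exp(2\delta+O(\log\delta))$ as $\delta \to \infty$.
A factor of order $\delta$ remains between the two bounds.

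Third, if $\Omega$ is not Gromov hyperbolic,
then an error proportional to $D$ occurs at every scale $D$ (Proposition~\ref{pr:non}).
Thus contraction up to an additive constant characterizes the Gromov hyperbolic Hilbert geometries.

The quantity $e^{2\delta}$ arises as a length.
A $\delta$-hyperbolic Hilbert geometry can contain a nearly flat strip of length about $e^{2\delta}$,
but not a much longer one.
Beyond this length, distance functions satisfy a convexity inequality
\emph{with no error term} (Lemma~\ref{lm:conv}).
This matters because any error in $d$ is multiplied by $D$ on passing to $d^2$.
Below this length convexity can fail, and distant atoms turn the failure into a jump of the barycenter.

Let us mention related work.
A Hilbert geometry is CAT(0) only for ellipsoids (see \cite{KS,Ma}),
and we know of no earlier contraction estimate for the other domains apart from \eqref{eq:Ohta}.
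The recent contraction theorems of \cite{BBS,Sc} assume an upper curvature bound.
Karlsson and Noskov \cite{KN} gave necessary conditions and sufficient conditions
for a Hilbert geometry to be Gromov hyperbolic.
Benoist \cite{Be} characterized this property by the quasisymmetric convexity of the boundary;
see \cite{CVV} for another characterization.
Our Section~\ref{sc:width} is a quantitative counterpart of one direction of Benoist's theorem,
and what is new there is the rate $e^{2\delta}$.
Uniformly convex $C^2$-domains are roughly isometric to real hyperbolic spaces \cite{Fo}.
This does not give \eqref{eq:up} even for them,
since the space in Example~\ref{ex:strip} is roughly isometric to a line.

After the preliminaries in Section~\ref{sc:pre}, we estimate plane sections in Section~\ref{sc:width}.
Sections~\ref{sc:upper} and \ref{sc:lower} prove \eqref{eq:up} and \eqref{eq:low}, respectively.
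Section~\ref{sc:hyp} shows that both hypotheses of \eqref{eq:up} are needed.

\section{Preliminaries}\label{sc:pre}

We write $\wedge$ and $\vee$ for minimum and maximum.
The letter $C$ denotes absolute constants, which may change from line to line.

\subsection{Hyperbolicity and barycentric sets}

Put $(y|z)_x:=\{d(x,y)+d(x,z)-d(y,z)\}/2$.
A metric space is \emph{$\delta$-hyperbolic} if
$(x|z)_w \ge (x|y)_w \wedge (y|z)_w-\delta$ for all $w,x,y,z$.
Equivalently, any four points satisfy
\begin{equation}\label{eq:4pt}
d_{13}+d_{24} \le (d_{12}+d_{34}) \vee (d_{14}+d_{23}) +2\delta,
\qquad d_{ij}:=d(x_i,x_j).
\end{equation}
Let $\cP^1$ be the set of Borel probability measures with finite first moment.
For $\mu,\nu \in \cP^1$, $W_1(\mu,\nu)$ is the infimum of $\int d(p,q)\,\pi(dp\,dq)$
over the couplings $\pi$ of $\mu$ and $\nu$.
As in \cite{Oh}, we fix a base point $o$ and set, for $\ve \ge 0$,
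\[ F_\mu(x):=\int \{d^2(x,z)-d^2(o,z)\}\,\mu(dz), \qquad
 \cB(\mu,\ve):=\{x \mid F_\mu(x) \le \inf F_\mu+\ve\}. \]
The barycenters of $\mu$ are the points of $\cB(\mu,0)$. They exist in proper spaces.

\subsection{Hilbert geometries}

We refer to \cite{LN,Ma} for the basic facts below.
Regard a bounded convex domain $\Omega \subset \R^N$ as a slice of an open convex cone
$\cC \subset \R^{N+1}$. We use the same letter for a point and for a lift of it.
Write $v \le w$ if $w-v \in \overline{\cC}$. For $v \in \R^{N+1}$ and $x,y \in \cC$, put
\[ M(v/x):=\inf\{\lambda \mid v \le \lambda x\}=\max_\ell \frac{\ell(v)}{\ell(x)},
 \qquad d(x,y):=\frac12 \log\big(M(x/y)M(y/x)\big), \]
where $\ell$ runs over the linear functionals positive on $\cC$.
Then $d$ is the \emph{Hilbert metric} of $\Omega$.
It is proper and projectively invariant, chords are geodesic lines,
and plane sections are isometrically embedded.
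The function $M(\cdot/x)$ is sublinear and monotone, and $M(z/x) \le M(z/y)M(y/x)$ on $\cC$.
The maximum defining $M(x/y)$ is attained by a functional that vanishes
at the point where the ray from $x$ through $y$ leaves $\Omega$.

We call $\Omega$ \emph{round} if it is strictly convex with $C^1$-boundary.
Every Gromov hyperbolic Hilbert geometry is round \cite{KN,Be}.
In a round domain, each $\xi \in \partial\Omega$ has a supporting functional $\ell_\xi$,
unique up to a positive factor, and we set
\[ \rho(\xi,\eta):=\ell_\xi(\eta)\,\ell_\eta(\xi). \]
If $o \in \cC$ and $v_\theta \to v$ with $\ell_\xi(v)>0$, then
\begin{equation}\label{eq:lim}
\lim_{\theta \downarrow 0} \theta\, M\big(v_\theta/(\xi+\theta o)\big)=\frac{\ell_\xi(v)}{\ell_\xi(o)}.
\end{equation}
Indeed, normalize all functionals by $\ell(o)=1$.
We are maximizing $\theta\ell(v_\theta)/(\ell(\xi)+\theta)$,
and $\ell=\ell_\xi$ gives the value $\ell_\xi(v_\theta)$.
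So the maximizers satisfy $\ell(\xi)=O(\theta)$ and converge to $\ell_\xi$,
while their values are at most $\ell(v_\theta)$.

The hyperbolicity constant can be read off from the boundary without loss.

\begin{lemma}[Boundary criterion]\label{lm:bdry}
A round domain is $\delta$-hyperbolic if and only if
all $\xi_1,\dots,\xi_4 \in \partial\Omega$ satisfy
\begin{equation}\label{eq:bdry}
\rho_{13}\rho_{24} \le e^{4\delta} \big(\rho_{12}\rho_{34} \vee \rho_{14}\rho_{23}\big),
\qquad \rho_{ij}:=\rho(\xi_i,\xi_j).
\end{equation}
\end{lemma}

\begin{proof}
The inequality does not depend on the scalings of $\xi_i$ and $\ell_{\xi_i}$,
and it is trivial if two points coincide.
For distinct points, put $x_i=\xi_i+\theta o$ and normalize $\ell_{\xi_i}(o)=1$.
By \eqref{eq:lim}, $2d_{ij}+2\log\theta \to \log\rho_{ij}$. Hence \eqref{eq:4pt} implies \eqref{eq:bdry}.

Conversely, take $x_1,\dots,x_4 \in \Omega$.
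We may assume $x_1 \ne x_3$ and $x_2 \ne x_4$, as otherwise \eqref{eq:4pt} is trivial.
Slide $x_1,x_3$ apart along their chord towards its ends $\xi_1,\xi_3$, and do the same with $x_2,x_4$.
By the triangle inequality,
$d_{13}+d_{24}-\{(d_{12}+d_{34}) \vee (d_{14}+d_{23})\}$ does not decrease. Moreover,
\[ 2d_{ij} \ge \log \frac{\ell_{\xi_i}(x_j)\,\ell_{\xi_j}(x_i)}{\ell_{\xi_i}(x_i)\,\ell_{\xi_j}(x_j)}, \]
with equality for $ij=13$ and $24$.
The denominators cancel in the above difference, so its limit is at most $2\delta$ by \eqref{eq:bdry}.
\end{proof}

\subsection{Charts adapted to a chord}

Let $\Omega$ be round. Take a chord with ends $a,b$ and a plane section containing it.
On this section use the projective coordinates $h=\ell_a/\ell_b$ and $u=\ell/\ell_b$,
where $\ell$ vanishes at $a,b$ but not on the section.
We lift $(h,u)$ to $(h,u,1)$, so that $a=(0,0,1)$ and $b=(1,0,0)$.
In such an \emph{adapted chart} the section is
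\[ \{h>\varphi(u)\}=\{h>0,\ -f_-(h)<u<f_+(h)\}. \]
Here $\varphi$ is strictly convex and $C^1$ with $\varphi(0)=\varphi'(0)=0$.
It is defined on all of $\R$, because the line at infinity is the only supporting line at $b$.
The functions $f_\pm$ are positive, concave and increasing,
and we call $f:=f_++f_-$ the \emph{width}.
The chord is the unit speed geodesic $\gamma(t)=(e^{2t},0)$,
and $\frac12\log h$ is $1$-Lipschitz.

We label the boundary point $(\varphi(u),u)$ by $u$,
and normalize its supporting functional by $\ell_u(b)=1$.
Its value at the boundary point $v$ is
\[ \Delta(v,u):=\varphi(v)-\varphi(u)-\varphi'(u)(v-u). \]
Thus $\rho(u,v)=\Delta(u,v)\Delta(v,u)$ and $\rho(u,b)=1$.

\section{Widths of plane sections}\label{sc:width}

In this section and the next, $(\Omega,d)$ is a $\delta$-hyperbolic Hilbert geometry. We set
\[ K:=e^{2\delta}, \quad \tau:=4K^4, \quad \Lambda:=1+5\tau^2K, \quad
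 J:=\lfloor 16K \rfloor+1, \quad T:=\frac{J}{2}\log\Lambda. \]
Observe that
\begin{equation}\label{eq:T}
32(1+\delta)e^{2\delta} \le T \le C(1+\delta)e^{2\delta}, \qquad e^{2T} \ge 2\tau.
\end{equation}
Fix an adapted chart. We begin with crude estimates, which enter $T$ only through a logarithm.

\begin{lemma}[Quasisymmetry]\label{lm:qs}
We have $u\varphi'(u) \le \tau\varphi(u)$ for all $u$. Moreover, for all $h>0$,
\begin{equation}\label{eq:qs}
\big|\varphi'(\pm f_\pm(h))\big| \le \frac{2\tau^2h}{f(h)}, \qquad f(h) \le 2\tau^2 f_\pm(h).
\end{equation}
\end{lemma}

\begin{proof}
We claim that, for $u<w$,
\begin{equation}\label{eq:sym}
\Delta(u,w)+\Delta(w,u) \le \tau\big(\Delta(u,w) \wedge \Delta(w,u)\big).
\end{equation}
The graph of $\varphi'$ cuts $[u,w] \times [\varphi'(u),\varphi'(w)]$
into a lower part of area $\Delta(w,u)$ and an upper part of area $\Delta(u,w)$.
Rescale this rectangle to the unit square.
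By symmetry, assume that the lower part has area $\theta \le 1/2$.
Let $v$ correspond to the point $(1-s,s)$ where the graph crosses the antidiagonal.
Then $s^2 \le \theta$.
Over each of $[u,v]$ and $[v,w]$, the lower area is at most $\theta$ and the upper area is at most $s$.
Hence \eqref{eq:bdry} for $(u,v,w,b)$ gives
$\theta(1-\theta) \le K^2\theta s \le K^2\theta^{3/2}$.
So $\theta \ge 1/\tau$, which is \eqref{eq:sym}.

Applying \eqref{eq:sym} to the pair $\{0,u\}$ gives the first assertion.
Put $\sigma_\pm:=|\varphi'(\pm f_\pm(h))|$.
Applying \eqref{eq:sym} to $\{-f_-(h),f_+(h)\}$ gives $\sigma_\mp \le \tau\sigma_\pm$.
One of $f_\pm(h)$ is at least $f(h)/2$,
and the corresponding slope is at most $2\tau h/f(h)$ by the first assertion.
This proves the first inequality in \eqref{eq:qs}.
The second follows from it, since $\sigma_\pm f_\pm(h) \ge h$ by convexity.
\end{proof}

\begin{lemma}[Ideal rectangles]\label{lm:rect}
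Let $h>0$ and $g_\pm:=f_\pm(\Lambda h)-f_\pm(h)$.
If $f(\Lambda h) \le 2f(h)$, then $g_+g_- \ge f(h)^2/K^2$.
\end{lemma}

\begin{proof}
Put $u_\pm=\pm f_\pm(h)$, $w_\pm=\pm f_\pm(\Lambda h)$,
$\sigma_\pm=|\varphi'(u_\pm)|$, $S_\pm=|\varphi'(w_\pm)|$ and $H=(\Lambda-1)h$.
Convexity gives $S_\pm g_\pm \ge H$. It follows that
\begin{align*}
\Delta(w_\mp,u_\pm) &\ge H, & \Delta(u_\pm,w_\mp) &=S_\mp\big(f(h)+g_\mp\big)-H \ge S_\mp f(h),\\
\Delta(w_\pm,u_\pm) &\le H, & \Delta(u_\pm,w_\pm) &\le S_\pm g_\pm.
\end{align*}
Together with \eqref{eq:qs}, these yield
\begin{align*}
\rho(u_+,w_-)\rho(u_-,w_+) &\ge H^2S_+S_-f(h)^2,\\
\rho(u_+,w_+)\rho(u_-,w_-) &\le H^2S_+S_-\,g_+g_-,\\
\rho(u_+,u_-)\rho(w_+,w_-) &=\sigma_+\sigma_-f(h)^2\,S_+S_-f(\Lambda h)^2
 \le 16\tau^4h^2S_+S_-f(h)^2.
\end{align*}
Since $H=5\tau^2Kh$, the first product exceeds $K^2$ times the third.
By \eqref{eq:bdry}, it is therefore at most $K^2$ times the second.
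\end{proof}

\begin{proposition}[Doubling length]\label{pr:double}
For all $h>0$, we have $f_\pm(e^{2T}h) \ge 2f(h)$.
\end{proposition}

\begin{proof}
Put $h_j=\Lambda^jh$ and $f_j=f(h_j)$, so that $h_J=e^{2T}h$.
By symmetry, it suffices to rule out $f_-(h_J)<2f_0$.
In that case $f_J<4\tau^2f_0$ by \eqref{eq:qs},
so at most $\log_2(4\tau^2)$ indices $0 \le j<J$ satisfy $f_{j+1}>2f_j$.
For each other index, Lemma~\ref{lm:rect} gives
\[ \frac{1}{K^2} \le \big(f_-(h_{j+1})-f_-(h_j)\big)\frac{f_{j+1}-f_j}{f_j^2}
 \le 2\big(f_-(h_{j+1})-f_-(h_j)\big)\bigg(\frac1{f_j}-\frac1{f_{j+1}}\bigg). \]
Take square roots, sum, and apply the Cauchy--Schwarz inequality.
Both factors telescope, so the number of these indices is at most $K\sqrt{2 \cdot 2f_0/f_0}=2K$.
Thus $J \le 2K+6+8\log_2K \le 16K$, a contradiction.
\end{proof}

\section{Wasserstein contraction without the diameter}\label{sc:upper}

We derive two metric consequences of Proposition~\ref{pr:double}.

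\begin{lemma}[Exact convexity at scale $T$]\label{lm:conv}
Let $\gamma$ be a chord with unit speed, $p \in \Omega$ and $g(t):=d(p,\gamma(t))$.
For all $L \ge 4T$, we have
\[ g(T)-g(0) \le g(L)-g(L-T). \]
\end{lemma}

\begin{proof}
This is clear if $p$ lies on the chord.
Otherwise, take an adapted chart with $\gamma(t)=(e^{2t},0)$ and $p=(h_p,u_p)$, $u_p>0$.
Put $t_p=\frac12\log h_p$.
Replacing $\gamma(t)$ with $\gamma(L-t)$ preserves the assertion and changes $t_p$ into $L-t_p$.
So we may assume $t_p \le L/2$. Define $m_1,m_2$ by
\[ M(\gamma(t)/p)=e^{2t}M(b/p)\big(1+m_1(t)\big), \qquad M(p/\gamma(t))=1+m_2(t). \]
We claim that each $m=m_i$ is nonnegative and nonincreasing, and that
\begin{equation}\label{eq:m}
m(t+T) \le \frac{m(t)}{2} \quad \text{for all } t, \qquad m(t_p+T) \le \frac12.
\end{equation}

We have $\gamma(t)=e^{2t}(b+e^{-2t}a)$,
and $\theta \mapsto M((b+\theta a)/p)$ is convex and nondecreasing.
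Hence $0 \le m_1(t+s) \le e^{-2s}m_1(t)$ for $s \ge 0$.
The maximum defining $M(\gamma(t_p)/p)$ is attained by $\ell_u$ with $u=f_+(h_p)$,
and Lemma~\ref{lm:qs} gives $\ell_u(\gamma(t_p))=u\varphi'(u) \le \tau h_p\,\ell_u(b)$.
Thus $1+m_1(t_p) \le \tau$, and the claim for $m_1$ follows from \eqref{eq:T}.

The ray from $p$ through $\gamma(t)$ leaves $\Omega$ at a point $\xi=(V,-f_-(V))$,
where $V=V(t)$ is increasing and $V(t_p)=h_p$.
Since $(1+m_2)\gamma(t)=p+m_2\xi$, we have
\[ m_2=\frac{u_p}{f_-(V)}, \qquad
 \frac{V}{e^{2t}}=\frac{u_p+f_-(V)}{u_p+h_pf_-(V)/V}. \]
The last quotient is nondecreasing in $V$, because $f_-$ is positive, concave and increasing.
Hence $V(t+T) \ge e^{2T}V(t)$.
Proposition~\ref{pr:double} and $u_p<f(h_p)$ now give the claim for $m_2$.

As $L-T \ge 2T$ and $L-T \ge t_p+T$,
\eqref{eq:m} shows $m(T) \le m(0)/2$ and $m(L-T) \le (m(0)/4) \wedge (1/2)$. Therefore
\[ \big(1+m(T)\big)\big(1+m(L-T)\big) \le 1+m(0) \le \big(1+m(0)\big)\big(1+m(L)\big). \]
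This proves the lemma, since $2g-\log(1+m_1)-\log(1+m_2)$ is affine.
\end{proof}

The next estimate is of the same type as the decay of cross-differences
in strongly hyperbolic spaces \cite{NS}. Put
\[ \chi(x,x';p,q):=d(x',p)+d(x,q)-d(x,p)-d(x',q). \]

\begin{lemma}[Cross-differences]\label{lm:cross}
If $d(x,x') \le T$, then $(p|q)_x\,|\chi(x,x';p,q)| \le CT^2$ for all $p,q \in \Omega$.
\end{lemma}

\begin{proof}
\emph{Step 1.}
Suppose $d(x,x') \vee d(p,q) \le r$ and $d(x,p) \ge r+nT$ for an integer $n \ge 1$. We show
\begin{equation}\label{eq:step1}
\chi(x,x';p,q) \le 2^{2-n}e^{2r}.
\end{equation}
Take an adapted chart with $x=(1,0)$, $p=(h,0)$, $h<1$, and $q=(h',u')$.
Then $h \vee h' \le e^{-2nT} \le 2^{-n}$.
Putting $\omega=f_+(1) \wedge f_-(1)$,
we have $|u'| \le f(h') \le 2^{-n}\omega$ by Proposition~\ref{pr:double}.
Since $\pm b \le x$ and $\pm(0,\omega,0) \le x$, we obtain
$\pm(q-p) \le \theta x$ with $\theta=2^{1-n}$.
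Now $M(p/x)=1$ and $1 \le M(q/x) \le 1+\theta$, where the lower bound comes from $\ell_b$.
Using $1 \le M(q/x) \le M(q/x')M(x'/x)$, we also get
\[ M(p/x') \le M(q/x')+\theta M(x/x') \le (1+\theta e^{2r})M(q/x'). \]
Hence
\[ \frac12\log\frac{M(p/x')M(q/x)}{M(p/x)M(q/x')} \le \theta e^{2r}. \]
Adding the same inequality with $(x,x')$ and $(p,q)$ interchanged gives \eqref{eq:step1}.

\emph{Step 2.}
Suppose $d(x,x') \le 1$ and $k:=(p|q)_x \ge 2T$.
Choose $p'$ and $q'$ on the segments $[x,p]$ and $[x',q]$ with $d(x,p')=d(x',q')=k-1$.
The triangle inequality gives $\chi(x,x';p,q) \le \chi(x,x';p',q')$. Moreover,
\[ (p'|q')_x \ge (p'|p)_x \wedge (p|q)_x \wedge (q|q')_x-2\delta \ge k-2-2\delta, \]
so $d(p',q') \le r:=3+4\delta$.
By \eqref{eq:T}, $r+1 \le T$ and $e^{2r} \le CT^4$.
Apply Step~1 with $n=\lfloor k/T \rfloor-1$, and then interchange $p$ and $q$.
This gives $|\chi(x,x';p,q)| \le CT^42^{-k/T}$.

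\emph{Step 3.}
Let $d(x,x') \le T$, $k=(p|q)_x$ and $\chi=\chi(x,x';p,q)$.
Since $|\chi| \le 2T$, we may assume $k \ge 3T$.
We have $\chi=2\{(q|x')_x-(p|x')_x\}$, and both products are at most $T \le k$.
So $|\chi| \le 2\delta \le 2\sqrt{T}$ by hyperbolicity, which settles the case $k \le T^{3/2}$.
If $k>T^{3/2}$, divide $[x,x']$ into at most $T+1$ pieces of length at most $1$.
The Gromov product of $p,q$ at each division point is at least $k-T$.
By Step~2 and $T \le (k/T)^2$,
\[ k|\chi| \le CkT^52^{-k/T} \le C(k/T)^{13}2^{-k/T} \le C. \qedhere \]
\end{proof}

\begin{lemma}[Key estimate]\label{lm:key}
Let $L:=d(x,y) \ge 4T$, and let $x',y' \in [x,y]$ satisfy $d(x,x')=d(y,y')=T$.
Then, for all $p,q \in \Omega$,
\[ d^2(x,p)-d^2(x',p)+d^2(y,q)-d^2(y',q) \ge 2T\big(L-d(p,q)-CT\big). \]
\end{lemma}

\begin{proof}
Define functions with values in $[-1,1]$ by
\[ \alpha(z):=\frac{d(x,z)-d(x',z)}{T}, \qquad \beta(z):=\frac{d(y,z)-d(y',z)}{T}. \]
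The left-hand side of the assertion is at least $2T\{\alpha(p)d(x,p)+\beta(q)d(y,q)\}-2T^2$.
Put $t_z=(z|y)_x$ and $s_z=(x|y)_z$, so that
\[ d(x,z)=s_z+t_z, \qquad d(y,z)=s_z+L-t_z, \qquad L-t_z=(z|x)_y. \]
Since $\alpha(y)=\beta(x)=1$, Lemma~\ref{lm:cross} gives
\begin{equation}\label{eq:tang}
\alpha(p)t_p+\beta(q)(L-t_q) \ge L+t_p-t_q-CT.
\end{equation}
The triangle inequalities at $x$ and $y$ show that
$\eta:=d(p,q)-|s_p-s_q|-|t_p-t_q|$ is nonnegative.
Also $(p|q)_x=(s_p \wedge s_q)+(t_p \wedge t_q)-\eta/2$.
By Lemma~\ref{lm:conv}, $\alpha(q)+\beta(q) \ge 0$. Hence
\begin{align*}
\alpha(p)s_p+\beta(q)s_q
&\ge \big(\alpha(p)+\beta(q)\big)(s_p \wedge s_q)-|s_p-s_q|\\
&\ge -|\alpha(p)-\alpha(q)|\Big((p|q)_x+\frac{\eta}{2}\Big)-|s_p-s_q|\\
&\ge -CT-\eta-|s_p-s_q|,
\end{align*}
where the last step uses Lemma~\ref{lm:cross}.
Adding \eqref{eq:tang} completes the proof.
\end{proof}

\begin{theorem}[Diameter-free contraction]\label{th:upper}
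There is an absolute constant $C$ with the following property.
Let $(\Omega,d)$ be a $\delta$-hyperbolic Hilbert geometry, $\mu,\nu \in \cP^1(\Omega)$
and $\ve_1,\ve_2 \ge 0$. Then all $x \in \cB(\mu,\ve_1)$ and $y \in \cB(\nu,\ve_2)$ satisfy
\[ d(x,y) \le W_1(\mu,\nu)+\sqrt{2(\ve_1+\ve_2)}+C(1+\delta)e^{2\delta}. \]
\end{theorem}

\begin{proof}
Put $L=d(x,y)$, $\ve=\ve_1+\ve_2$ and $n=\lfloor \sqrt{\ve/2}/T \rfloor+1$.
If $L<4T+2(n-1)T$, then $L<4T+\sqrt{2\ve}$ and we are done by \eqref{eq:T}.
Otherwise, let $\gamma:[0,L] \to \Omega$ be the segment from $x$ to $y$ with unit speed.
Apply Lemma~\ref{lm:key} to the pairs $(\gamma(jT),\gamma(L-jT))$, $0 \le j<n$.
Summing, integrating against a coupling of $\mu$ and $\nu$, and optimizing the coupling, we obtain
\begin{align*}
\ve &\ge F_\mu(x)-F_\mu\big(\gamma(nT)\big)+F_\nu(y)-F_\nu\big(\gamma(L-nT)\big)\\
&\ge 2nT\big(L-(n-1)T-W_1(\mu,\nu)-CT\big).
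\end{align*}
Both $(n-1)T$ and $\ve/(2nT)$ are at most $\sqrt{\ve/2}$, so the assertion follows from \eqref{eq:T}.
\end{proof}

The coefficient of the middle term cannot be lowered,
since $\cB(\mu,\ve)$ has diameter $2\sqrt{\ve}$ for a Dirac mass $\mu$.

\section{An exponential lower bound}\label{sc:lower}

In this section $p \ge 2$ is a real parameter. Let $\Omega_p:=\{(h,u) \mid h>\varphi(u)\}$, where
\[ \varphi(u):=\begin{cases} |u|^p & \text{if } |u| \le 1,\\[1mm]
 2\Big(\dfrac{|u|+1}{2}\Big)^p-1 & \text{if } |u| \ge 1. \end{cases} \]
This function is strictly convex, $C^1$ and superlinear.
So $\Omega_p$ is a projective image of a bounded round domain, given in an adapted chart.
Put $\varphi_0(v)=|v|^p$, and let $\psi$ be the odd function with $\psi(v)=v \vee (2v-1)$ for $v \ge 0$.
Then
\begin{equation}\label{eq:psi}
\varphi'(\psi(v))=\varphi_0'(v).
\end{equation}
The passage from $\varphi_0$ to $\varphi$ changes the hyperbolicity constant by a bounded amount,
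but it will destroy the convexity of distance functions on an interval of length comparable to $p$.

\begin{proposition}[Hyperbolicity of $\Omega_p$]\label{pr:hyp}
The Hilbert geometry of $\Omega_p$ is $\delta$-hyperbolic with $e^{2\delta}=192p$.
\end{proposition}

\begin{proof}
Define $\Delta_0,\rho_0$ from $\varphi_0$, and put $r(u,v)=\Delta_0(u,v)/\Delta_0(v,u)$.
For $0<|u|<|v|$ and $\lambda=|u/v|$,
we have $r(u,v)=r_\pm(\lambda)$ according to the sign of $uv$, where
\[ r_+(\lambda)=\frac{\int_0^1 \theta\,(\lambda+(1-\lambda)\theta)^{p-2}\,d\theta}
 {\int_0^1 (1-\theta)(\lambda+(1-\lambda)\theta)^{p-2}\,d\theta}, \qquad
 r_-(\lambda)=\frac{p-1+p\lambda+\lambda^p}{1+p\lambda^{p-1}+(p-1)\lambda^p}. \]
Decreasing $\lambda$ multiplies the weight in $r_+$ by a nondecreasing function of $\theta$.
Hence $r_+$ is nonincreasing, from $r_+(0)=p-1$ to $r_+(1)=1$.
The numerator of $r_-$ lies in $[p-1,2p]$, and its denominator increases from $1$ to $2p$. Therefore
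\begin{equation}\label{eq:r}
\frac14 \le r_\pm \le 2p, \qquad r_\pm(\lambda') \le 4r_\pm(\lambda) \quad \text{for } \lambda \le \lambda'.
\end{equation}

Take $v_1,\dots,v_4$ with distinct nonzero absolute values.
We claim that the product of $r$ along any oriented $4$-cycle through these points is at most $64p^2$.
A step that increases the absolute value contributes at most $2p$,
and any other step contributes at most $4$.
So only cycles with three increasing steps need attention.
After relabeling, $|v_1|<\dots<|v_4|$ and the product is
\[ \frac{r(v_1,v_2)\,r(v_2,v_3)\,r(v_3,v_4)}{r(v_1,v_4)}. \]
As three is odd, some $v_iv_{i+1}$ has the same sign as $v_1v_4$.
Then $r(v_i,v_{i+1}) \le 4r(v_1,v_4)$ by \eqref{eq:r}, and the claim follows.

Let $P,Q,R$ be the products of $\rho_0$ for the pairings $13|24$, $12|34$ and $14|23$, respectively.
The matrix $(\Delta_0(v_j,v_i))_{i,j}$ has zero diagonal.
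Its determinant vanishes, because it pairs four functionals with four vectors of $\R^3$.
Expanding the determinant gives
\[ P+Q+R=\sum_{\sigma} \prod_{i=1}^4 \Delta_0(v_i,v_{\sigma(i)}), \]
where $\sigma$ runs over the six $4$-cycles.
The terms of $\sigma$ and $\sigma^{-1}$ have product $PQ$, $PR$ or $QR$,
and their ratio is at most $64p^2$.
If $P \ge Q \vee R$, then each term is at most $8p\sqrt{P(Q \vee R)}$.
Thus $P \le (48p)^2(Q \vee R)$ in all cases.

Finally, \eqref{eq:psi} gives
\[ \Delta\big(\psi(w),\psi(v)\big)=\int_v^w \big(\varphi_0'(s)-\varphi_0'(v)\big)\psi'(s)\,ds, \]
which lies between $\Delta_0(w,v)$ and $2\Delta_0(w,v)$.
So the boundary points $\psi(v_i)$ of $\Omega_p$ satisfy \eqref{eq:bdry} with $e^{4\delta}=16(48p)^2$.
Such quadruples are dense, and Lemma~\ref{lm:bdry} applies by continuity.
\end{proof}

\begin{theorem}[Distant barycenters]\label{th:lower}
There are absolute constants $c,\delta_0>0$ such that, for every $\delta \ge \delta_0$,
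some planar $\delta$-hyperbolic Hilbert geometry carries a probability measure with three atoms
that has two barycenters $x,y$ with $d(x,y) \ge ce^{2\delta}$.
\end{theorem}

\begin{proof}
We use $\Omega_p$ with $p=e^{2\delta}/192$.
For $w=(h,u) \in \Omega_p$, write $t=t(w)=\frac12\log h$ and $s=2t/p$.
Let $\gamma(t)=(e^{2t},0)$ and $o=\gamma(0)$.
Below, $o(1)$ refers to $p \to \infty$ and is uniform on $\{w \in \Omega_p \mid |s| \le 1/2\}$.
The definition of $\varphi$ gives
\begin{equation}\label{eq:finf}
f_+(h)=f_-(h)=\psi(e^s)+o(1), \qquad hf_+'(h)=o(1).
\end{equation}

\emph{Step 1: two Busemann functions.}
Consider the boundary points $\xi_\pm=(2^{-p},\pm1/2)$. Their supporting functionals are
\[ \ell_\pm(w)=h-2^{-p}-p2^{1-p}\Big(\pm u-\frac12\Big)=h\big(1+o(1)\big), \]
where we used that $u$ is bounded and $h \ge e^{-p/2}$. Put
\[ B_\pm(w):=\frac12\log\big(\ell_\pm(w)M(\xi_\pm/w)\big), \qquad B:=\frac{B_++B_-}{2}. \]
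Let $z_\pm$ be the point at distance $R$ from $o$ on the ray towards $\xi_\pm$.
By \eqref{eq:lim} and the triangle inequality,
\begin{equation}\label{eq:bus}
d(w,z_\pm)-R \ \downarrow\ B_\pm(w)-B(o) \qquad (R \to \infty),
\end{equation}
uniformly on compact sets for fixed $p$.
(This is a special case of the description of horofunctions in \cite{Wa}.)

The affine functions $(h',u') \mapsto f_+(h)+f_+'(h)(h'-h) \pm u'$ are positive on $\Omega_p$.
Using them as test functionals, we get
\[ M(\xi_+/w)M(\xi_-/w) \ge \frac{\big(f_+(h)-hf_+'(h)+1/2\big)^2}{f_+(h)^2-u^2}
 \ge \Big(1+\frac{1}{2f_+(h)}-o(1)\Big)^2. \]
On the other hand, put $\lambda=1+1/(2f_+(h))$.
Then $\lambda\gamma(t)-\xi_\pm$ is a positive multiple of $(h',\mp f_+(h),1)$ with $h' \ge h$,
so $M(\xi_\pm/\gamma(t)) \le \lambda$. With \eqref{eq:finf}, we conclude that
\begin{equation}\label{eq:B}
B(w) \ge t+G(s)-o(1), \qquad B(\gamma(t)) \le t+G(s)+o(1),
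\end{equation}
where
\[ G(s):=\frac12\log\Big(1+\frac{1}{2\psi(e^s)}\Big). \]

\emph{Step 2: a slab without barycenters.}
The function $G$ does not depend on $p$, and $G'(0-)=-1/6>-1/3=G'(0+)$.
Hence there are $s_0,s_1 \in (0,1/4]$ and $c_0>0$ such that
\[ G(s) \ge \frac{G(s-s_0)+G(s+s_0)}{2}+3c_0 \qquad \text{for } |s| \le s_1. \]
Put $L=s_0p/2$, $\Sigma=\{w \mid |t(w)| \le s_1p/2\}$ and $g(t)=d(\gamma(t),z_\pm)$.
By \eqref{eq:B} and \eqref{eq:bus}, for every large $p$ and then every sufficiently large $R$,
all $w \in \Sigma$ satisfy
\begin{equation}\label{eq:gap}
\frac{d(w,z_+)+d(w,z_-)}{2} \ge \bar g+c_0, \qquad \bar g:=\frac{g(t-L)+g(t+L)}{2}.
\end{equation}
Here the monotonicity in \eqref{eq:bus} is used at $w$,
and the uniform convergence is used only on $\gamma([-p/4,p/4])$.
Fix such an $R$ with $c_0(R-p/4)>L^2$.

For $\sigma \in \R$, let $\mu_\sigma$ give mass $1/4$ to each of $z_\pm$ and mass $1/2$ to $\gamma(\sigma)$.
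Write $\Phi_\sigma(w)=\int d^2(w,z)\,\mu_\sigma(dz)$.
For $w \in \Sigma$, \eqref{eq:gap} and the $1$-Lipschitz property of $t(\cdot)$ and $g$ give
\begin{align*}
2\Phi_\sigma(w) &\ge (\bar g+c_0)^2+(t-\sigma)^2,\\
\Phi_\sigma\big(\gamma(t-L)\big)+\Phi_\sigma\big(\gamma(t+L)\big) &\le \bar g^2+(t-\sigma)^2+2L^2.
\end{align*}
Since $\bar g \ge R-p/4$, the first right-hand side is larger than the second.
So no $\mu_\sigma$ has a barycenter in $\Sigma$.

\emph{Step 3: the jump.}
Let $I_\pm$ be the set of $\sigma$ for which $\mu_\sigma$ has a barycenter $w$ with $\pm t(w) \ge s_1p/2$.
These sets are closed by properness, and they cover $\R$ by Step~2.
Any barycenter $w$ of $\mu_\sigma$ satisfies
\[ (t(w)-\sigma)^2 \le 2\Phi_\sigma\big(\gamma(\sigma/2)\big)
 \le \Big(R+\frac{|\sigma|}{2}\Big)^2+\frac{\sigma^2}{4}. \]
Hence $t(w) \to \pm\infty$ as $\sigma \to \pm\infty$, and both sets are nonempty.
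As $\R$ is connected, there is $\sigma \in I_+ \cap I_-$.
Then $\mu_\sigma$ has two barycenters at distance at least $s_1p=s_1e^{2\delta}/192$.
\end{proof}

Taking $\nu=\mu$, we see that the last term in Theorem~\ref{th:upper}
cannot be replaced by any function of $\delta$ that is $o(e^{2\delta})$,
even in the plane and even if $W_1(\mu,\nu)$ is multiplied by an arbitrary factor.

\section{Necessity of the hypotheses}\label{sc:hyp}

We use the following theorem of Benoist \cite{Be}:
if the Hilbert geometry of $\Omega$ is not Gromov hyperbolic,
then some projective images of $\Omega$ converge to a properly convex domain
that is not strictly convex.
The rescaling to a triangle in the next proof goes back to Benz\'ecri \cite{Bz}.

\begin{proposition}[Non-hyperbolic domains]\label{pr:non}
Let $(\Omega,d)$ be a Hilbert geometry that is not Gromov hyperbolic, and let $r,\eta>0$.
Then there are probability measures $\mu,\nu$ with three atoms each such that
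\[ \diam(\supp\mu \cup \supp\nu) \le 2r+\eta, \qquad W_1(\mu,\nu) \le \eta, \]
and $d(x,y) \ge r-\eta$ for all $x \in \cB(\mu,0)$ and $y \in \cB(\nu,0)$.
\end{proposition}

\begin{proof}
The limit domain in Benoist's theorem has a plane section with a segment in its boundary.
In a bounded affine chart, put this segment on the horizontal axis and stretch vertically.
The section converges to a half-strip, which is projectively a triangle.
Hilbert distances converge under both limits.
So every finite subset of the triangle embeds into $\Omega$ with arbitrarily small additive error.

In the coordinates $[e^{2v_1}:e^{2v_2}:e^{2v_3}]$ on the triangle,
the distance from $v$ to $v'$ is $\max_i(v_i-v'_i)-\min_i(v_i-v'_i)$.
The points $z=(0,0,0)$ and $z'=(2r,r,0)$ are at distance $2r$.
They have the midpoints $m=(r,0,0)$ and $m'=(r,r,0)$, which are at distance $r$.
Give the same names to approximate copies in $\Omega$.
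Let $\mu_0$ be uniform on $\{z,z'\}$, and fix $\theta \in (0,1)$ with $\theta r<\eta$.
Let $\mu$ and $\nu$ be obtained from $(1-\theta)\mu_0$ by adding mass $\theta$ at $m$ and at $m'$, respectively.
Then $W_1(\mu,\nu) \le \theta d(m,m')$, and every $x \in \cB(\mu,0)$ satisfies
\[ \theta d^2(x,m) \le F_{\mu_0}(m)-\inf F_{\mu_0}
 =\frac{d^2(m,z)+d^2(m,z')}{2}-\frac{d^2(z,z')}{4}. \]
The right-hand side tends to $0$ with the error of the embedding.
The same holds for $\nu$ and $m'$, and the assertion follows.
\end{proof}

Hyperbolicity alone does not give a diameter-free bound either.

\begin{example}[A pinched strip]\label{ex:strip}
In $\R \times [0,1]$ with the $\ell^1$-metric, collapse $\{0\} \times [0,1]$ to a point $o$.
The quotient is geodesic, with
\[ d\big((s,v),(s',v')\big)=\big(|s-s'|+|v-v'|\big) \wedge \big(|s|+|s'|\big). \]
This exceeds $|s-s'|$ by at most $1$, so the space is $1$-hyperbolic.
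For large $R$, put $m=\sqrt{R/2+1/16}$,
and let $\mu$ be uniform on the four points $(m \pm R,0)$, $(m \pm R,1)$.
Let $A_+$ and $A_-$ be the mean distances from $(s,v)$ to the right and the left pair of atoms.
If $s \ge 1/2$, then $A_++A_- \ge 2R+1/2$.
If $s \le 1/2$, then $A_+ \ge R+m$ and $A_++A_- \ge 2R$.
In both cases the mean squared distance is at least $(R+1/4)^2=R^2+m^2$.
Equality holds at $o$ and at $(m+1/4,1/2)$.
These two barycenters are more than $\sqrt{R/2}$ apart.
\end{example}

\begin{remark}[Further problems]
(a) Theorems~\ref{th:upper} and \ref{th:lower} leave a factor of order $\delta$ undetermined.
We do not know the exact order.

(b) The problem in \cite[Remark~6.3(b)]{Oh} also concerns the deterministic and stochastic
proximal schemes for finding barycenters, which we have not treated.
It would be interesting to know whether they admit diameter-free error bounds
in Gromov hyperbolic Hilbert geometries.
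\end{remark}

{\small
\begin{thebibliography}{99}

\bibitem{Be} Y.~Benoist, Convexes hyperboliques et fonctions quasisym\'etriques.
Publ.\ Math.\ Inst.\ Hautes \'Etudes Sci.\ \textbf{97} (2003), 181--237.

\bibitem{Bz} J.-P.~Benz\'ecri, Sur les vari\'et\'es localement affines et localement projectives.
Bull.\ Soc.\ Math.\ France \textbf{88} (1960), 229--332.

\bibitem{BBS} Y.~Boukhateb, V.-E.~Brunel and A.~J.~Stromme,
Geometry and barycenters in large CAT($\kappa$) spaces. Preprint (2026), arXiv:2610.17909.

\bibitem{CVV} B.~Colbois, C.~Vernicos and P.~Verovic,
Area of ideal triangles and Gromov hyperbolicity in Hilbert geometry.
Illinois J.\ Math.\ \textbf{52} (2008), 319--343.

\bibitem{Fo} T.~Foertsch, On rough-isometry classes of Hilbert geometries.
Pacific J.\ Math.\ \textbf{245} (2010), no.~2.

\bibitem{KN} A.~Karlsson and G.~A.~Noskov, The Hilbert metric and Gromov hyperbolicity.
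Enseign.\ Math.\ (2) \textbf{48} (2002), 73--89.

\bibitem{KS} P.~Kelly and E.~G.~Straus, Curvature in Hilbert geometries.
Pacific J.\ Math.\ \textbf{8} (1958), 119--125.

\bibitem{LN} B.~Lemmens and R.~Nussbaum, Nonlinear Perron--Frobenius theory.
Cambridge University Press, 2012.

\bibitem{Ma} L.~Marquis, Around groups in Hilbert geometry.
In: Handbook of Hilbert geometry, Eur.\ Math.\ Soc., 2014; arXiv:1303.7099.

\bibitem{NS} B.~Nica and J.~\v{S}pakula, Strong hyperbolicity.
Groups Geom.\ Dyn.\ \textbf{10} (2016), 951--964.

\bibitem{Oh} S.~Ohta, Barycenters and a law of large numbers in Gromov hyperbolic spaces.
Rev.\ Mat.\ Iberoam.\ \textbf{40} (2024), 1185--1206; arXiv:2211.00193.

\bibitem{Sc} C.~Sch\"otz, Weighted power Fr\'echet means in metric spaces with curvature bounded above.
Preprint (2026), arXiv:2610.00501.

\bibitem{St} K.-T.~Sturm, Probability measures on metric spaces of nonpositive curvature.
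Contemp.\ Math.\ \textbf{338} (2003), 357--390.

\bibitem{Wa} C.~Walsh, The horofunction boundary of the Hilbert geometry.
Adv.\ Geom.\ \textbf{8} (2008), 503--529.

\end{thebibliography}
}

\end{document}
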